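\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,times,natbib}

\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\ov}{\mathrm{ov}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Scalable inference for crossed random effects\\ with arbitrary bounded distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The existing complexity theory for Bayesian crossed random effects models assumes Gaussian effects. We show that with two factors the Gibbs sampler is scalable whatever the shape of their distributions. The result covers all distributions on a bounded interval, including discrete, multimodal and spike-and-slab ones, log-concave likelihoods with any fixed signal-to-noise ratio, and sparse random designs. If the $N$ observations come from the model and are given to the sampler in batches, it returns a posterior draw with polynomially small total variation error in $N^{1+o(1)}$ operations. This holds even though its spectral gap can be exponentially small. With three factors the same procedure can fail to follow the posterior, even with exponentially many iterations. The proof splits the difference between two posterior draws into independent clusters, whose size is controlled by the prior.
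\end{abstract}

\section{Introduction}

In a crossed random effects model, each response depends on $K$ categorical factors through a sum of effects,
\begin{align}\label{eq:model}
y_e\sim f\big\{\cdot\mid a^{(0)}+a^{(1)}_{i_1(e)}+\dots+a^{(K)}_{i_K(e)}\big\},\qquad e=1,\dots,N .
\end{align}
Here $i_k(e)\in\{1,\dots,I_k\}$ is the level of factor $k$ in observation $e$, $a^{(0)}$ is a global mean, and the effects $a^{(k)}_i$ are independent a priori. The case $K=2$ is the usual model for customers and products, pupils and test items, or workers and firms. We call the number of observations on a level its margin. A design has balanced levels if the margins are constant within each factor. When margins are small there are almost as many effects as observations, and the aim is to sample their posterior at a cost that is essentially proportional to $N$.

Much is known for Gaussian effects. \citet{gao} found that the plain Gibbs sampler can need $N^{3/2}$ operations. \citet{prz} computed the rates of convergence of that sampler and of a collapsed version for two factors with balanced levels, and identified designs on which the cost is linear. Subsequent work treats random and unbalanced designs and related algorithms \citep{ghosh,psz,ceriani,pandolfi}. All these analyses work with the spectrum of a matrix derived from a Gaussian posterior.

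\citet{prz} point out that there are interesting alternatives to Gaussian effects. Levels may fall into a few latent types, or most of them may have no effect. The posterior is then not log-concave, and it is unclear whether any efficient sampler should exist. Regression problems with such priors typically have a range of signal-to-noise ratios in which Bayesian computation is believed to be intractable \citep{zk}. Accordingly, the available guarantees require large noise \citep{fan}, or conditions on the design that suit dense random matrices \citep{mw,kumar}. For mixed models with heavy-tailed effects \citet{cruz} prove geometric ergodicity, which does not by itself bound the cost as $N$ grows.

In this article we prove that two-factor models on sparse random designs have no such intractable range. The algorithm is the plain Gibbs sampler, started from the prior, with the observations added in batches. Theorem \ref{th:main} shows that $N^{o(1)}$ sweeps give total variation error $N^{-A}$, for any fixed $A$, when the margins are $o(\log N)$ and the data come from the model or from one close to it. The effects can have any distributions on a bounded interval. The likelihood can be Gaussian, logistic, probit or Poisson, among others, and the signal-to-noise ratio is arbitrary. To our knowledge, no polynomial-time sampler was previously known in this generality. We also give two negative results. The spectral gap can be exponentially small under the same assumptions, so the theorem cannot be obtained from a rate of convergence. Moreover, its analogue for $K=3$ is false.

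The theory starts from the following observation. Let $x$ be the vector of all effects, with the sign of the second factor reversed. Under the posterior its coordinates are positively correlated. Hence, by the law of total variance,
\begin{align}\label{eq:idea}
\E\sum_{u,v}\big|\cov(x_u,x_v\mid y)\big|
=\E\,\mathrm{var}\Big(\sum_v x_v\,\Big|\, y\Big)\le\sum_v\mathrm{var}(x_v).
\end{align}
Thus the total posterior dependence per effect is bounded by the prior, for every design and noise level. On random designs we strengthen \eqref{eq:idea}: two posterior draws differ on small clusters that are almost trees, and this remains true when the posterior is tilted. The tilted posteriors then serve as upper and lower barriers that drive the sampler to equilibrium.

Several ingredients come from the theory of spin systems, in which our posterior is a ferromagnet in a random field. With worst-case fields, no efficient sampler is expected for such systems \citep{gj}. \citet{krz} and \citet{chatterjee} use positive correlation to exclude glassy behaviour in them. \citet{aegp} and \citet{huang} combine annealing with weak Poincar\'e inequalities, and \citet{gs} derive such inequalities from the disagreements between two equilibrium draws. That approach, and its extension to random regular graphs below the reconstruction threshold in arXiv:2612.35408, are the closest to Section \ref{sec:local}. A monotone Poincar\'e inequality for the random-cluster model appears in \citet{fgz}. Our contributions are the control of disagreements at every signal strength through \eqref{eq:idea}, and the barrier argument, which allows $N^{1-o(1)}$ observations to be added at once. Classical tools are credited where they are used.

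Section \ref{sec:main} states the results, Sections \ref{sec:clusters} and \ref{sec:complexity} prove the main theorem, and the remaining proofs are in the Appendix.

\section{Structure of the posterior distribution}

\subsection{Notation}

Unless stated otherwise, $K=2$ and $a^{(0)}$ is fixed. Let $V_1$ and $V_2$ be the sets of levels of the two factors, $V$ their disjoint union, and $p=|V|$. An observation on levels $u\in V_1$ and $v\in V_2$ is an edge $e=uv$, and parallel edges are allowed. Put $x_u=a^{(1)}_u$ and $x_v=-a^{(2)}_v$. The effects are bounded, so after a change of scale $x\in\mathcal X=[-1/2,1/2]^V$. We absorb the scale and $a^{(0)}$ into the log-likelihood $\ell$ and write $\pi_v$ for the prior of $x_v$. The posterior is proportional to
\[
\exp\Big\{\sum_{e=uv}\ell(y_e,x_u-x_v)\Big\}\prod_{v\in V}\pi_v(dx_v).
\]
The $\pi_v$ are arbitrary probability measures on $[-1/2,1/2]$ and may depend on $v$ and $N$.

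We write $M(x)=\sum_vx_v$, $\nu(g)=\int g\,d\nu$ and $\osc(g)=\sup g-\inf g$. A function on $\mathcal X$ is increasing if it is nondecreasing in each coordinate. The relation $\nu\preceq\nu'$ means that $\nu(g)\le\nu'(g)$ for all bounded increasing $g$. Throughout,
\[
L=\lceil\log N\rceil^{12},\qquad \rho=L^{-4}.
\]

\subsection{Assumptions}

The data are generated by drawing independent effects from laws $\pi_{*v}$, independently of the design, and then conditionally independent responses with log-likelihood $\ell_*$. Primes on $\ell$ and $\ell_*$ denote derivatives in the second argument.

\begin{assumption}\label{as:lik}
For every $y$, the functions $\ell(y,\cdot)$ and $\ell_*(y,\cdot)$ are twice continuously differentiable on $[-1,1]$. Their second derivatives lie in $[-J,0]$ and their first derivatives are bounded in absolute value by $\lambda(y)$, where $\int\exp\{8\lambda(y)+\ell_*(y,\eta)\}\,dy\le\Lambda$ for all $|\eta|\le1$.
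\end{assumption}

Here $dy$ is the dominating measure. The Gaussian, logistic, probit and log-linear Poisson likelihoods satisfy this for finite $J$ and $\Lambda$, whatever the noise variance and the original range of the effects. We abbreviate $\lambda_e=\lambda(y_e)$.

\begin{assumption}\label{as:design}
The margins $n_v$ are given and satisfy $1\le n_v\le\Delta$, where $2\le\Delta\le\log N$. Level $v$ has $n_v$ slots, and the design is a uniformly random pairing of the $N$ slots of $V_1$ with the $N$ slots of $V_2$.
\end{assumption}

In particular $p\le2N$. The margins need not be balanced. If the cell counts are independent Poisson variables whose means are products of a row term and a column term, then the design has this law conditionally on its margins.

\begin{assumption}\label{as:spec}
We have $|\ell'-\ell_*'|\le\rho\lambda$, and $\pi_v\propto\exp(\phi_v)\pi_{*v}$ for functions $\phi_v$ with Lipschitz constant at most $\rho$.
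\end{assumption}

The main case is correct specification, $\ell=\ell_*$ and $\pi_v=\pi_{*v}$. The tolerance $\rho$ is much larger than $N^{-1/2}$, which will let us treat an unknown global mean.

\subsection{Full conditional distributions}\label{sec:mono}

We call a law on $\mathcal X$ attractive if it has the form
\begin{align}\label{eq:attr}
\nu(dx)\propto\exp\Big\{\sum_{e=uv}\psi_e(x_u,x_v)\Big\}\prod_v\tilde\pi_v(dx_v),\qquad 0\le\partial_1\partial_2\psi_e\le J,
\end{align}
with $\psi_e$ twice continuously differentiable. The posterior given any subset of the observations is attractive, because $\partial_1\partial_2\psi_e=-\ell''$.

Let $E_v$ and $\cov_v$ denote expectation and covariance under the full conditional distribution of $x_v$. We also view $E_v$ as the Markov kernel that updates $x_v$. By \eqref{eq:attr}, the full conditional densities of $x_v$ at two configurations $x$ and $x'$ have ratio at most
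\begin{align}\label{eq:ratio}
\exp\Big(J\sum_{w\sim v}|x_w-x'_w|\Big)\le\exp(J\Delta),
\end{align}
where neighbours are counted with multiplicity. If $x\le x'$ the ratio is monotone in $x_v$, so $E_v$ maps increasing functions to increasing functions.

We use two standard results. First, bounded increasing functions have nonnegative covariance under an attractive law; this is the FKG inequality in the form given by \citet{karlin}. In particular $\nu\preceq\nu'$ if $\nu$ is attractive and $d\nu'/d\nu$ is increasing. Second, if $\nu\preceq\nu'$ then there is a coupling with $x\le x'$ \citep{strassen}, and under it $\|x-x'\|_1=M(x')-M(x)$.

\section{Gibbs samplers with data tempering}\label{sec:main}

\subsection{The algorithm}

Give each observation an independent label $b_e$, uniform on $\{1,\dots,B\}$. Let $\mu_b$ be the posterior given the observations with $b_e\le b$, so that $\mu_0$ is the prior and $\mu_B$ is the target. This is the data tempering sequence of \citet{chopin}. Let $P_b$ be one sweep of the Gibbs sampler for $\mu_b$, which updates the levels of each factor in turn.

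The algorithm draws its initial state from the prior and, for $b=1,\dots,B$, performs $m$ sweeps of $P_b$. Given the design, the responses and the labels, its law after stage $b$ is
\[
\nu_b=\mu_0P_1^m\cdots P_b^m .
\]
It uses a single chain, with no weights or resampling.

\subsection{Main results}

Define $\Gamma=(\log\log N)(\log\log N+\Delta/\log\Delta)$. Expectations below are over the design, the data and the labels.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:lik}--\ref{as:spec} hold and take $B=1/\rho$. For every $A>0$ there is a constant $C$, depending only on $A$, $J$ and $\Lambda$, such that if $N\ge C$ and $m\ge\exp(C\Gamma)$ then
\[
\sum_{b=1}^B\E\tv{\nu_b-\mu_b}\le N^{-A}.
\]
\end{theorem}

The Appendix shows that the expected total cost is $N\exp\{O(\Gamma)\}$, provided one can simulate from the priors. This is $N(\log N)^{O(\log\log N)}$ for bounded margins, $N^{1+o(1)}$ when $\Delta=o(\log N)$, and polynomial for all $\Delta\le\log N$. The constants do not depend on the priors.

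Suppose instead that $I_1$ and $I_2$ are comparable and each cell is observed once with probability $c/I_1$, independently. This is a Poisson design conditioned on an event whose probability is bounded away from zero, and its largest margin is $O(\log N/\log\log N)$ with high probability. Hence the error also vanishes at cost $N^{1+o(1)}$ for such data, which are missing completely at random.

The next result covers the linear model with a flat prior on the global mean, as in \citet{prz}. Let $\bar\eta(x)=N^{-1}\sum_{e=uv}(x_u-x_v)$ and $\hat a=\bar y-\mu_0(\bar\eta)$.

\begin{corollary}\label{cor:mean}
Let $y_e\sim N(a^{(0)}+x_u-x_v,1/\tau_0)$ with a flat prior on $a^{(0)}$. Suppose the data follow this model for some value of $a^{(0)}$, and Assumption \ref{as:design} holds with $\Delta$ fixed. Draw $a^{(0)}$ uniformly from the interval of length $(N\tau_0)^{-1/2}$ centred at $\hat a$. In each round, run the algorithm of Theorem \ref{th:main} with $A=1$ at the current $a^{(0)}$, and then draw $a^{(0)}$ from its full conditional. For every $\varepsilon>0$ there is a number of rounds, depending only on $\varepsilon$, $\tau_0$ and $\Delta$, after which the expected total variation distance from the posterior of $(a^{(0)},x)$ is at most $\varepsilon$ for all large $N$.
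\end{corollary}

Theorem \ref{th:main} does not hold from an arbitrary starting point.

\begin{proposition}\label{prop:slow}
There is a correctly specified Gaussian linear model, with binary effects and a random balanced levels design with fixed margins, for which the following holds with probability tending to one. The Gibbs samplers for $\mu_B$ started at the two constant configurations remain at total variation distance $1-o(1)$ for $\exp(N/2)$ sweeps.
\end{proposition}

Both configurations have posterior probability at least $\exp\{-O(N)\}$, so the inverse spectral gap is exponentially large. Measured by its spectral gap this sampler would be judged useless, although Theorem \ref{th:main} applies to it.

With three factors, tempering no longer keeps the sampler in equilibrium.

\begin{theorem}\label{th:three}
There are an integer $\Delta$, constants $c,B_0>0$, a noise variance and three finitely supported effect distributions with the following property. Consider the correctly specified Gaussian linear model with $K=3$ and $a^{(0)}=0$, on a random balanced levels design with $I_1=I_2=N/\Delta$ and $I_3=N$. For any $B_0\le B\le N$ and $m\le\exp(cN)$,
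\[
\liminf_{N\to\infty}\sum_{b=1}^B\E\tv{\nu_b-\mu_b}\ge1 .
\]
\end{theorem}

The third factor in this example can be absorbed into the noise, and the proof is unchanged if it is integrated out. Hence log-concavity of the likelihood cannot be dropped from Theorem \ref{th:main}, although no such condition is needed on the priors.

\section{Cluster decomposition of the posterior distribution}\label{sec:clusters}

\subsection{Two independent draws}

We use the cluster swapping construction of \citet{sheffield}, which builds on \citet{es} and \citet{vdb}. Let $x$ and $x'$ be independent draws from an attractive law $\nu$, and put $d=x-x'$. Let $s_v$ be the sign of $d_v$, chosen by a fair coin if $d_v=0$. For $e=uv$, the quantity
\begin{align}\label{eq:double}
\psi_e(x_u,x_v)+\psi_e(x'_u,x'_v)-\psi_e(x_u,x'_v)-\psi_e(x'_u,x_v)
\end{align}
is the integral of $\partial_1\partial_2\psi_e$ over an oriented rectangle. It therefore equals $s_us_vJ_e$, where $J_e$ depends only on the coordinatewise maximum and minimum $(x\vee x',x\wedge x')$ and satisfies $0\le J_e\le J|d_ud_v|$.

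Given $(x,x',s)$, declare the edges open independently, with probabilities
\[
q_e=\{1-\exp(-J_e)\}\,1(s_u=s_v).
\]
Let $\omega$ be the set of open edges. Its connected components, including isolated vertices, are called clusters. We write $U_v$ for the cluster of $v$, and $w(U)=\sum_{v\in U}|d_v|$ for the weight of a cluster $U$. With $\kappa=\exp(J)$, convexity gives
\[
\alpha_e:=\exp(J_e)-1\le\kappa|d_ud_v|,\qquad 1-q_e\ge1/\kappa .
\]

\begin{proposition}\label{prop:swap}
Given $(x\vee x',x\wedge x')$, the probability of $(s,\omega)$ is proportional to $\prod_{e=uv\in\omega}\alpha_e1(s_u=s_v)$. In particular, given also $\omega$, the signs are constant on clusters and the signs of the clusters are independent and fair.
\end{proposition}

\begin{proof}
Under $\tilde\pi_v\otimes\tilde\pi_v$ the sign $s_v$ is fair and independent of the maximum and minimum. The factor $\exp\{\psi_e(x_u,x_v)+\psi_e(x_u',x_v')\}$ is a function of the maxima and minima, multiplied by $\exp\{J_e1(s_u=s_v)\}$. The product of this last term with $q_e$ is $\alpha_e1(s_u=s_v)$, and its product with $1-q_e$ is one.
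\end{proof}

\subsection{Clusters for arbitrary designs}

The following is an exponential version of \eqref{eq:idea}. Let $S=\sum_Uw(U)^2$, where the sum is over clusters.

\begin{proposition}\label{prop:prior}
Fix any design, and let $\nu$ be the posterior under the model that generated the data. Averaging over the data, $\E\exp\{S/(4p)\}\le\sqrt2$.
\end{proposition}

\begin{proof}
We have $M(x)-M(x')=\sum_Us_Uw(U)$. By Proposition \ref{prop:swap}, its conditional second moment given $(x\vee x',x\wedge x',\omega)$ is $S$. Once the data are averaged out, each of $x$ and $x'$ has the law of the true effects. Let $\bar M$ be $M$ minus its mean under that law. The Jensen and Cauchy--Schwarz inequalities give
\[
\E\exp\{S/(4p)\}\le\E\exp[\{\bar M(x)-\bar M(x')\}^2/(4p)]\le\E\exp\{\bar M(x)^2/p\}.
\]
By Hoeffding's lemma, $\E\exp\{t\bar M(x)\}\le\exp(pt^2/8)$. Take $t=(2/p)^{1/2}Z$ and average over a standard normal $Z$. This bounds the last expectation by $\E\exp(Z^2/4)=\sqrt2$.
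\end{proof}

\subsection{Clusters for random designs}\label{sec:random}

We now work under the hypotheses of Theorem \ref{th:main}. The letter $C$ denotes constants that depend only on $A$, $J$ and $\Lambda$, and $N$ is large in terms of these. Fix a stage $b\geq 1$, write $\mu=\mu_b$, and define the tilted posteriors
\begin{align}\label{eq:tilt}
\mu^\theta(dx)\propto\exp(\theta h\cdot x)\,\mu(dx),\qquad h_v=\rho+\sum_{e\ni v:\,b_e=b}\lambda_e,\qquad\theta\in[-1,1].
\end{align}
They are attractive. Since $|\ell'|\le\lambda$, the densities $d\mu^1/d\mu_{b-1}$ and $d\mu_{b-1}/d\mu^{-1}$ are increasing, and therefore
\begin{align}\label{eq:sandwich}
\mu^{-1}\preceq\mu_{b-1}\preceq\mu^1 .
\end{align}

In the rest of this section $\theta$ is fixed and $(x,x',\omega)$ is constructed from $\nu=\mu^\theta$. Probabilities include the randomness of the design, the data and the labels. We say that $\omega$ is $r$-thin if every cluster has at most $L$ vertices and fewer than $r$ edges outside a spanning tree.

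\begin{proposition}\label{prop:thin}
With $r=\lceil A\rceil+2$, the probability that $\omega$ is not $r$-thin is at most $N^{-A}$.
\end{proposition}

The proof uses two lemmas, which are proved in the Appendix. The first transfers Proposition \ref{prop:prior} to $\mu^\theta$, at the price of a truncation. Let $S_L=\sum_Uw(U)\min\{w(U),L\}$.

\begin{lemma}\label{lem:robust}
For some $\chi=C\log N$ we have $\pr(S_L>\chi N)\le N^{-A-1}$.
\end{lemma}

The second is the only place where the design needs to be random. We regard $\omega$ as a set of pairs of slots.

\begin{lemma}\label{lem:insert}
Let $e$ be a pair of slots, belonging to $u\in V_1$ and $v\in V_2$, neither of which is used by $\omega$. Then
\[
\pr(\omega\cup\{e\}\mid x,x')\le\frac{C|d_ud_v|}{N-|\omega|}\,\pr(\omega\mid x,x').
\]
\end{lemma}

The constant in Lemma \ref{lem:insert} may be large, so the lemma alone does not exclude a giant cluster. We apply it to a few edges only, and control the paths between them by Lemma \ref{lem:robust}. The count is modelled on the tree graph inequalities of \citet{an}.

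\begin{proof}[Proof of Proposition \ref{prop:thin}]
Let $\mathcal G$ be the event that $S_L\le\chi N$ and $N-|\omega|\ge N/(2\kappa)$. Edges are closed independently with conditional probability at least $1/\kappa$, so $\pr(\mathcal G^c)\le2N^{-A-1}$. The event $\mathcal G$ is preserved when edges are deleted from $\omega$.

Let $\Psi\ge0$ be a function of a set of open edges and of $j$ ordered pairs of vertices. Each pair of vertices corresponds to at most $\Delta^2$ pairs of slots. Applying Lemma \ref{lem:insert} $j$ times gives, with $\beta=C\Delta^2$,
\begin{align}\label{eq:multi}
\E\Big[1_{\mathcal G}\sum_{e_1,\dots,e_j}\Psi\{\omega\setminus\{e_1,\dots,e_j\};(e_i)_i\}\Big]
\le\Big(\frac\beta N\Big)^j\E\Big[1_{\mathcal G}\sum_{(u_i,v_i)_i}\Psi\{\omega;(u_i,v_i)_i\}\prod_{i=1}^j|d_{u_i}d_{v_i}|\Big].
\end{align}
The left sum is over sequences of distinct open edges, each with an orientation. The right sum is over all $j$-tuples of ordered pairs of vertices.

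\emph{Size.} Write $u\to v$ if $u$ and $v$ are in the same cluster and, in the graph of open edges, the ball around $u$ of radius $\mathrm{dist}(u,v)$ has at most $L$ vertices. The set $\{v:u\to v\}$ is contained in $U_u$ and has at most $L$ elements, so
\begin{align}\label{eq:pairs}
\sum_{u\to v}|d_ud_v|\le S_L .
\end{align}

Suppose that some cluster has more than $L$ vertices, and pick a vertex $o$ in it. The largest ball around $o$ with at most $L$ vertices has more than $L/(\Delta+1)$ of them. A breadth-first spanning tree of this ball therefore has at least $L/(2\Delta)$ edges, which we orient away from $o$.

Put $k=\lceil\log N\rceil$ and choose any set $F_0$ of $k$ edges of this tree. The subtree spanned by $o$ and $F_0$ has at most $k$ childless vertices. Hence at most $2k$ of its edges leave a vertex with two or more children. Let $F$ consist of these edges together with $F_0$. Then $|F|\le3k$, and each $F$ arises from at most $2^{|F|}$ sets $F_0$.

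Deleting $F$ splits the subtree into downward paths, possibly of length zero. Contracting these paths gives a rooted plane tree with edge set $F$, and there are at most $4^j$ shapes for such a tree when $|F|=j$. The edges at its root have a common tail. For any edge of $F$ that has children, the children have a common tail $z$, and the head $v$ of that edge satisfies $v\to z$ in $\omega\setminus F$. Indeed, the downward path from $v$ to $z$ survives the deletion, and the ball around $v$ whose radius is the length of that path lies inside the original ball around $o$.

For a given shape, let $\Psi$ be the indicator of these constraints on heads and tails. We evaluate the sum on the right of \eqref{eq:multi} from the leaves upwards. An edge without children contributes at most $p\le\chi N$, from the sum over its head. For an edge with children we sum over its head $v$ and their common tail $z$, keeping the factor $|d_z|$ from one child; by \eqref{eq:pairs} this contributes at most $\chi N$. The common tail at the root contributes at most $p$. The right side of \eqref{eq:multi} is thus at most $p(\beta\chi)^j$.

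There are at least $\{L/(2\Delta k)\}^k$ choices of $F_0$. Consequently
\[
\pr(\mathcal G,\ \max_U|U|>L)\le\Big(\frac{2\Delta k}L\Big)^k\sum_{j\le3k}p\,(8\beta\chi)^j
\le2p\Big(\frac{C\log^{11}N}{L}\Big)^k\le N^{-A-1}.
\]

\emph{Cycles.} Suppose a cluster with at most $L$ vertices has at least $r$ edges outside a spanning tree. After $r$ of them are deleted, their $2r$ endpoints still lie in one cluster with at most $L$ vertices. By \eqref{eq:multi}, the probability that this happens on $\mathcal G$ is at most $(\beta/N)^rpL^{2r}\le N^{-A}/2$. Adding the three bounds completes the proof.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

In Sections \ref{sec:local} and \ref{sec:barrier} the design and the data are fixed, and the margins are at most $\Delta$, where $2\le\Delta\le L$.

\subsection{From clusters to single updates}\label{sec:local}

The next result compares a global covariance with those seen by single Gibbs updates. Its proof is a canonical path argument \citep{js}, with a depth-first ordering as in \citet{bkmp}.

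\begin{proposition}\label{prop:cov}
Let $\nu$ be attractive, and let $\delta$ be the probability that the associated $\omega$ is not $r$-thin. For every bounded increasing $g$,
\begin{align}\label{eq:cov}
\cov_\nu(g,M)\le R\sum_v\nu\{\cov_v(g,x_v)\}+p\,\delta\,\osc(g),
\end{align}
where $R=\exp\{C(\log L)(\log L+\Delta/\log\Delta)\}$ and $C$ depends only on $J$ and $r$.
\end{proposition}

\begin{proof}
Given $(x\vee x',x\wedge x')$, the draw $x$ is an increasing function of $s$, so we may regard $g$ as an increasing function of $s$. Let $D_Ug(s)\ge0$ be its change when the signs on $U$ go from all $-$ to all $+$, and write $D_v=D_{\{v\}}$. By Proposition \ref{prop:swap},
\[
\cov_\nu(g,M)=\E[g(x)\{M(x)-M(x')\}]=\E\sum_U1(s_U=-)\,w(U)D_Ug(s).
\]
Configurations that are not $r$-thin contribute at most $p\delta\,\osc(g)$.

For each $r$-thin $\omega$, fix a rooted spanning tree of each cluster. Order the vertices of the cluster by their first visit in a depth-first search that explores smaller subtrees first. We raise the signs one at a time in this order. Then $D_Ug(s)=\sum_{v\in U}D_vg(t)$, where $t=t(s,\omega,v)$ equals $+$ on the vertices of $U$ before $v$, equals $-$ on the rest of $U$, and equals $s$ outside $U$.

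Fix $v$. Let $F$ be the set of open edges of $U_v$ that either contain $v$ or join a vertex before $v$ to one after it, and put $\omega'=\omega\setminus F$. Then $t$ is constant on the clusters of $\omega'$. The map $(s,\omega)\mapsto(t,\omega',F)$ is injective on pairs with $s_{U_v}=-$. By Proposition \ref{prop:swap}, the conditional probability of $(s,\omega)$ is that of $(t,\omega')$ multiplied by $\prod_{e\in F}\alpha_e$. Moreover,
\[
w(U_v)\prod_{e\in F}\alpha_e\le L|d_v|\kappa^{|F|},
\]
because either $U_v=\{v\}$ or $F$ contains an edge at $v$. The $r$-thin configurations therefore contribute at most
\begin{align}\label{eq:flow}
LR_0\sum_v\E\{|d_v|D_vg(s)\},\qquad R_0=\max_{v,\omega'}\sum_F\kappa^{|F|},
\end{align}
where the last sum is over the sets $F$ that can occur with $v$ and $\omega'$.

To bound $R_0$ we specify $F$ in three steps. First choose its edges at $v$, and the parent of $v$ if there is one. This gives a factor at most $(\Delta+1)(1+\kappa)^\Delta$.

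Second, the other tree edges in $F$ join proper ancestors of $v$ to children that are explored after $v$. Suppose that $n$ ancestors have such children, in numbers $j_1,\dots,j_n\ge1$. The subtrees of these children are at least as large as the sibling subtree containing $v$. Hence $\prod_i(j_i+1)\le L$ and $n\le\log_2L$. All these ancestors lie in the $\omega'$-cluster of the parent of $v$, which has at most $L$ vertices, so they and the numbers $j_i$ can be chosen in at most $(L\Delta)^n$ ways. For $1\le j\le\Delta$,
\[
\binom\Delta j\kappa^j\le(j+1)^{C\Delta/\log\Delta}.
\]
To see this, bound the left side by $(2\kappa)^\Delta$ if $j+1\ge\sqrt\Delta$, and by $(\kappa\Delta)^{\sqrt\Delta}$ otherwise. The second step thus gives a factor at most $2(L\Delta)^{\log_2L}L^{C\Delta/\log\Delta}$.

Third, the spanning tree has now been restored, so $U_v$ is known. Fewer than $r$ edges remain to be chosen, which gives a factor at most $(1+L\Delta\kappa)^r$. Altogether $\log R_0\le C(\log L)(\log L+\Delta/\log\Delta)$.

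Finally, $|d_v|D_vg(s)=(x_v-x_v')\{g(x)-g(x_{-v},x_v')\}$, where $x_v'$ is independent of $x$. By \eqref{eq:ratio}, the law of $x'_v$ has density at most $\exp(J\Delta)$ with respect to the full conditional given $x_{-v}$. Hence $\E\{|d_v|D_vg(s)\}\le2\exp(J\Delta)\,\nu\{\cov_v(g,x_v)\}$, and \eqref{eq:cov} follows from \eqref{eq:flow}.
\end{proof}

\subsection{Tilted posteriors as barriers}\label{sec:barrier}

A batch contains about $\rho N$ observations, so $\mu_{b-1}$ and $\mu_b$ are typically almost mutually singular. Warm-start bounds are therefore of no use, and we rely on the order relation \eqref{eq:sandwich} instead. Let $\mu$ be attractive, with Gibbs sweep $P$. Let $\mu^\theta\propto\exp(\theta h\cdot x)\mu$, where $\rho\le h_v\le H$ and $H\geq1$. Write $\delta(\theta)$ for the probability that the $\omega$ associated with $\mu^\theta$ is not $r$-thin.

\begin{proposition}\label{prop:barrier}
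If $\mu^{-1}\preceq\nu\preceq\mu^1$, then for every $n\ge1$,
\[
\tv{\nu P^{n+1}-\mu}\le4J\Delta Hp^2\Big[2\exp\Big\{-\frac{\rho n}{64(\Delta+1)HR}\Big\}+\int_{-1}^1\delta(\theta)\,d\theta\Big].
\]
\end{proposition}

\begin{proof}
\emph{Continuous time.} Let $E_v$ refer to $\mu$, and let $E_v^\theta$ and $\cov_v^\theta$ refer to $\mu^\theta$. Put $\mathcal A=\sum_v(E_v-1)$ and $Q_t=\exp(t\mathcal A)$. This semigroup updates each level at the times of a unit-rate Poisson process, and it preserves increasing functions.

Let $g$ be increasing and $0<\theta\le1$. The difference $E_v^\theta g-E_vg$ is the integral, over $0\le z\le\theta h_v$, of the covariance of $g$ and $x_v$ under the full conditional of $\mu$ tilted by $\exp(zx_v)$. Each such covariance is a double integral of the nonnegative function $(x_v-x_v')\{g(x)-g(x_{-v},x'_v)\}/2$. For $z\geq\theta h_v-\theta\rho$, the tilted density is at least $\exp(-1)$ times the one at $z=\theta h_v$. It follows that $E_v^\theta g-E_vg\ge(\theta\rho/8)\cov_v^\theta(g,x_v)$. Since $\mu^\theta(E_v^\theta g)=\mu^\theta(g)$, we obtain
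\begin{align}\label{eq:push}
-\mu^\theta(\mathcal Ag)\ge\frac{\theta\rho}8\sum_v\mu^\theta\{\cov_v^\theta(g,x_v)\}.
\end{align}

Set $\gamma=\rho/(8HR)$ and $T=n/\{8(\Delta+1)\}$. For $0\le t\le T$ define
\[
\theta=\theta(t)=\exp(-\gamma t),\qquad g_t=Q_{T-t}M,\qquad\Phi(t)=\mu^{\theta(t)}(g_t).
\]
The function $g_t$ is increasing and has oscillation at most $p$. The FKG inequality gives $\cov_{\mu^\theta}(g_t,h\cdot x)\le H\cov_{\mu^\theta}(g_t,M)$. Combining \eqref{eq:cov} and \eqref{eq:push},
\[
\Phi'(t)=-\gamma\theta\,\cov_{\mu^\theta}(g_t,h\cdot x)-\mu^\theta(\mathcal Ag_t)\ge-\gamma\theta Hp^2\delta(\theta),
\]
because the two sums over $v$ cancel by the choice of $\gamma$. Also $\Phi(T)\le\mu(M)+\theta(T)Hp^2$. Integrating over $t$ gives
\begin{align}\label{eq:cont}
\mu^1Q_T(M)-\mu(M)\le Hp^2\Big\{\exp(-\gamma T)+\int_0^1\delta(\theta)\,d\theta\Big\}.
\end{align}

\emph{Sweeps.} We use the censoring argument of \citet{pw}. If a law $\tilde\nu$ has an increasing density $f$ with respect to $\mu$, then $\tilde\nu E_v$ has the increasing density $E_vf$. Moreover $\tilde\nu E_v\preceq\tilde\nu$, since $\tilde\nu(g)-\tilde\nu E_v(g)=\mu\{\cov_v(f,g)\}\ge0$ for increasing $g$. Updates preserve $\preceq$. Hence, starting from $\mu^1$, inserting extra updates anywhere in a sequence can only lower the final law.

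Call a time-ordered sequence of Poisson updates a chain if consecutive updates are at equal or adjacent levels. The depth of an update is the length of the longest chain that ends with it. The expected number of chains of length $n$ in $[0,T]$ is at most $p\{(\Delta+1)T\}^n/n!\le p2^{-n}$. Updates at distinct nonadjacent levels commute, so the updates can be sorted by depth, and those of equal depth form part of one sweep. Thus, except with probability $p2^{-n}$, the Poisson sequence is equivalent to a subsequence of $n$ sweeps. Therefore
\begin{align}\label{eq:censor}
\mu^1P^n(M)\le\mu^1Q_T(M)+p^22^{-n}.
\end{align}
Replacing $x$ by $-x$ in \eqref{eq:cont} and \eqref{eq:censor} gives the corresponding lower bound on $\mu^{-1}P^n(M)$.

\emph{Total variation.} Both $\nu P^n$ and $\mu$ lie between $\mu^{-1}P^n$ and $\mu^1P^n$. Couple each of them monotonically with $\mu^1P^n$. This gives $x\sim\nu P^n$ and $x'\sim\mu$ with
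\[
\E\|x-x'\|_1\le2\{\mu^1P^n(M)-\mu^{-1}P^n(M)\}.
\]
By \eqref{eq:ratio}, the next updates of $V_1$ from $x$ and $x'$ can be made equal except with probability $J\Delta\|x-x'\|_1$, and then the updates of $V_2$ can be made equal too. The result follows since $2^{-n}\le\exp(-\gamma T)$.
\end{proof}

\subsection{Complexity of the tempered sampler}

\begin{proof}[Proof of Theorem \ref{th:main}]
Fix $b$, define $h$ by \eqref{eq:tilt}, and let $H=\log^3N$. By Assumption \ref{as:lik},
\[
\pr(\max_vh_v>H)\le\pr(\max_e\lambda_e>\log^2N-1)\le N\Lambda\exp\{-8(\log^2N-1)\}.
\]
Apply Proposition \ref{prop:thin} with $A+4$ in place of $A$. By Fubini's theorem, $\E\int_{-1}^1\delta(\theta)\,d\theta\le2N^{-A-4}$. The corresponding $R$ satisfies $(\Delta+1)HR\rho^{-1}\log N\le\exp(C\Gamma)$. By \eqref{eq:sandwich} and Proposition \ref{prop:barrier}, after enlarging $C$,
\[
\E\tv{\mu_{b-1}P_b^m-\mu_b}\le N^{-A-1}\qquad\text{for all }m\ge\exp(C\Gamma).
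\]
Markov kernels contract total variation, so $\E\tv{\nu_b-\mu_b}\le bN^{-A-1}$. Summing over $b$ proves the theorem, since $B^2\le N$ for large $N$.
\end{proof}

\section{Discussion}

The analysis of \citet{prz} gives exact rates for balanced levels designs with two factors and leaves the general case open. For non-Gaussian effects, Theorems \ref{th:main} and \ref{th:three} show that the two cases behave differently. The reason is visible in \eqref{eq:idea}: with three factors no choice of signs makes all interactions positive, so large posterior covariances can cancel.

Our results are asymptotic. The exponents in $L$ and $B$ are crude and are not recommendations for practice. Theorem \ref{th:three} concerns the tempered Gibbs sampler and is not a lower bound for all algorithms.

Two questions seem the most important. Propositions \ref{prop:prior}, \ref{prop:cov} and \ref{prop:barrier} do not use randomness of the design, and we conjecture that a polynomial bound holds for every two-factor design with bounded margins. It would also be valuable to treat unbounded effects and margins that grow as a power of $N$, for which a collapsed update should be needed.

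\section*{Appendix}

\subsection*{Proofs of the auxiliary results}

\begin{proof}[Proof of Lemma \ref{lem:robust}]
Let $\mu_*$ be the posterior under the true model, given the observations with $b_e\le b$. By Assumption \ref{as:spec}, $\log(d\mu^\theta/d\mu_*)$ is Lipschitz in $x_v$ with constant
\[
\tilde h_v=h_v+\rho+\rho\sum_{e\ni v}\lambda_e,\qquad\text{and}\qquad
\|\tilde h\|_1=2\rho p+2\sum_e\lambda_e\{1(b_e=b)+\rho\}.
\]
Given the design and the true effects, the terms of the last sum are independent, and each has exponential moment at most $1+2\rho\Lambda$. So $\|\tilde h\|_1\le C\rho N$, except with probability $\exp(-\rho N)$.

Let $\mu_-\propto\exp(-\tilde h\cdot x)\mu_*$. Both $\mu^\theta$ and $\mu_*$ have increasing densities with respect to this attractive law. We can therefore couple $x\sim\mu^\theta$, $x_*\sim\mu_*$ and $x_-\sim\mu_-$ so that $x_-\le x$ and $x_-\le x_*$. Then
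\[
\|x-x_*\|_1\le M(x)+M(x_*)-2M(x_-).
\]
All three laws have density at most $\exp(\|\tilde h\|_1)$ with respect to $\mu_*$, and the average of $\mu_*$ over the data is the true prior. Let $\bar M$ be as in Proposition \ref{prop:prior}. Hoeffding's inequality gives, for each of the three draws,
\[
\pr(|\bar M|>t,\ \|\tilde h\|_1\le C\rho N)\le2\exp(C\rho N-2t^2/p).
\]
Hence $\|x-x_*\|_1\le C\rho^{1/2}N$, except with probability $C\exp(-\rho N)$.

Take a conditionally independent copy $(x',x_*')$ of $(x,x_*)$, and put $d_*=x_*-x_*'$. Construct $\omega$ for $\mu^\theta$ and $\omega_*$ for $\mu_*$, using the same uniform variable on each edge. The quantity \eqref{eq:double} is $J$-Lipschitz in each of its four arguments. It is unaffected by tilting, and it changes by at most $2\rho\lambda_e$ when $\ell$ is replaced by $\ell_*$. The probability $q_e$ is a $1$-Lipschitz function of this quantity. On the events above, the conditional mean of $|\omega\setminus\omega_*|$ is thus at most
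\[
J\Delta(\|x-x_*\|_1+\|x'-x'_*\|_1)+\|\tilde h\|_1\le C\Delta\rho^{1/2}N .
\]
By the Chernoff bound, $|\omega\setminus\omega_*|\le C\Delta\rho^{1/2}N$ with a larger $C$, except with a further probability $\exp(-\rho N)$.

The function $w\mapsto w\min(w,L)$ is $2L$-Lipschitz and superadditive, and it lies between $Lw-L^2/4$ and $Lw$. Opening one edge therefore increases $S_L$ by an amount in $[0,L^2]$. Writing $S_*$ for the value of $S$ at $(d_*,\omega_*)$, we conclude that
\[
S_L\le S_*+2L\|d-d_*\|_1+L^2|\omega\setminus\omega_*|\le S_*+C\Delta N,
\]
since $L^2\rho^{1/2}=1$. By Proposition \ref{prop:prior}, $S_*\le CN\log N$ except with probability $N^{-A-2}$. The lemma follows because $\Delta\le\log N$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:insert}]
Write $\mu^\theta$ in the form \eqref{eq:attr}, with $\tilde\pi_v=\exp(\theta\rho x_v)\pi_v$, normalising constant $Z$, and
\[
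\psi_e=1(b_e\le b)\{\ell(y_e,x_u-x_v)-\ell(y_e,0)\}+1(b_e=b)\,\theta\lambda_e(x_u+x_v).
\]
Then $|\psi_e|\le2\lambda_e$. Fix $x$, $x'$ and the true effects $x^\circ$. The conditional probability that the design is $G$ and the open set is $\omega\subseteq G$ is proportional to
\[
W(G,\omega)=\E\Big[Z^{-2}\prod_{e\in G}\exp\{\psi_e(x)+\psi_e(x')\}\prod_{e\in\omega}q_e\prod_{e\in G\setminus\omega}(1-q_e)\Big].
\]
The expectation is over the pairs $(b_e,y_e)$, $e\in G$, drawn independently given $x^\circ$. Since $q_e/(1-q_e)\le\kappa|d_ud_v|$, for $e=uv\in G\setminus\omega$ we have
\begin{align}\label{eq:close}
W(G,\omega\cup\{e\})\le\kappa|d_ud_v|\,W(G,\omega).
\end{align}

Now let $e_1,e_2\in G\setminus\omega$ be distinct, and let $G_0=G\setminus\{e_1,e_2\}$. Each of these two edges changes $Z^{-2}$ by a factor within $\exp(\pm4\lambda_{e_i})$. It also contributes an exponential factor within the same range, and a factor $1-q_{e_i}\in[1/\kappa,1]$. Integrate over their responses, using Assumption \ref{as:lik} for the upper bound and Jensen's inequality for the lower bound. This gives
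\[
(\kappa\Lambda)^{-2}W(G_0,\omega)\le W(G,\omega)\le\Lambda^2W(G_0,\omega).
\]
Thus $W(G,\omega)\le\kappa^2\Lambda^4W(G',\omega)$ whenever $G'$ is obtained from $G$ by exchanging the partners of two closed edges.

Write the pair in the statement as $e=(i,i')$. Let $i''$ be any of the $N-|\omega|$ slots of $V_2$ not used by $\omega$. Exchanging $i'$ and $i''$ is a bijection from the designs containing $\omega\cup\{(i,i')\}$ to those containing $\omega\cup\{(i,i'')\}$. Summing over $i''$ gives
\[
(N-|\omega|)\sum_{G\supseteq\omega\cup\{e\}}W(G,\omega)\le\kappa^2\Lambda^4\sum_{G\supseteq\omega}W(G,\omega).
\]
Combine this with \eqref{eq:close} and average over $x^\circ$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mean}]
Put $\zeta=(N\tau_0)^{1/2}(\hat a-a^{(0)})$ and $z(x)=(N\tau_0)^{1/2}\{\bar\eta(x)-\mu_0(\bar\eta)\}$. The full conditional of $\zeta$ is $N\{z(x),1\}$. Under the flat prior, the marginal posterior of $x$ is its conditional law given the contrasts $y_e-\bar y$, so its average over the data is $\mu_0$. Also $\mu_0(z^2)\le\tau_0\sum_vn_v^2/(4N)\le\tau_0\Delta/2$. Outside a set of data of probability $\varepsilon/5$, the posterior mean of $z^2$ is therefore bounded by a constant. We restrict to such data. Constants in this proof depend only on $\varepsilon$, $\tau_0$ and $\Delta$.

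Consider first the ideal chain, in which $x$ is drawn exactly given $a^{(0)}$. The posterior of $\zeta$ is that of $z$ convolved with $N(0,1)$, so its density is bounded below on $[-1/2,1/2]$. The initial law thus has bounded density with respect to the posterior, and the same bound holds after every round. In particular $z$ and $\zeta$ have uniformly bounded second moments along the chain.

Couple the ideal chain with a stationary copy. By Markov's inequality there is a constant $c_1$ such that, for any $T$ and with probability at least $1-\varepsilon/5$, both copies have $|z|\le c_1$ in at least half of the first $T$ rounds. In each such round, their draws of $\zeta$ can be made equal with conditional probability at least some $c_2>0$, after which the chains coincide. Choose $T$ with $(1-c_2)^{T/2}\le\varepsilon/5$. After $T+1$ rounds the ideal chain is within $2\varepsilon/5$ of the posterior.

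Replacing the exact draws by the algorithm adds at most the sum of its expected errors at the values of $a^{(0)}$ visited by the ideal chain. Let $a_*$ be the true global mean. Both $\zeta$ and $(N\tau_0)^{1/2}(\hat a-a_*)$ have bounded second moments, so each visited value is within $\rho$ of $a_*$ except with probability $o(1)$. For every value in this window, Assumptions \ref{as:lik} and \ref{as:spec} hold with $\lambda(y)=\tau_0(|y-a_*|+2)$, and Theorem \ref{th:main} bounds the expected error by $1/N$. Given the data, each visited value has Lebesgue density at most $(N\tau_0)^{1/2}$. By Fubini's theorem the added error is at most $(T+1)\{2\rho(\tau_0/N)^{1/2}+o(1)\}$, which tends to zero.
\end{proof}

\subsection*{Proofs of the negative results}

In both proofs $I_1=I_2=I$, the first two factors have all margins equal to $\Delta$, $p=2I$ and $N=\Delta I$. Such a random design, with its observations in random order, is obtained by choosing $N$ independent uniform elements of $V_1\times V_2$ and conditioning on the margins. By Stirling's bounds, the conditioning event has probability
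\begin{align}\label{eq:cond}
\{N!/(\Delta!^{\,I}I^N)\}^2\ge(3\sqrt\Delta)^{-p}.
\end{align}
We use integer-valued effects, which can be shifted and rescaled to lie in $[-1/2,1/2]$.

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Take $\Delta=100$, noise precision $1000$, and $x_v\in\{0,1\}$ with $\pi_v(\{1\})=1/1000$. By the law of large numbers, $\sum_ey_e^2\le N/100$ with probability tending to one.

If $M(x)=p/2$, a uniform pair $uv$ has $x_u\ne x_v$ with probability at least $1/2$. By Hoeffding's inequality and \eqref{eq:cond}, all such $x$ have at least $N/4$ edges with $x_u\ne x_v$, except with probability $60^p\exp(-N/8)$. This tends to zero because $N=50p$. The residual sum of squares is then at least $(1/2-1/10)^2N=0.16N$ at every such $x$, and it is at most $0.01N$ at a constant configuration $x^c$. Hence
\[
\mu_B(M=p/2)\le1000^p\exp(-75N)\,\mu_B(x^c)\le\exp(-N)\,\mu_B(x^c).
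\]
After any number of updates, the chain started at $x^c$ has density at most $1/\mu_B(x^c)$ with respect to $\mu_B$. It therefore visits $\{M=p/2\}$ within $m$ sweeps with probability at most $pm\exp(-N)$. A single update changes $M$ by at most one, so until then the two chains are on opposite sides of this set.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}]
\emph{The model.} Let $q$ be a large power of two, $\Delta=6\log_2q$ and $n_0=p\log_2q=N/3$. Let $Q\equiv3\pmod4$ be a prime much larger than $q$, and let $D\subset\{1,\dots,Q-1\}$ be the set of quadratic residues. Then $|D|=(Q-1)/2$, and every nonzero class modulo $Q$ is a difference of two elements of $D$ in exactly $(Q-3)/4$ ways. Hence $|D\cap(D+j)|\le|D|/2$ for $0<|j|<Q$.

The $x_v$, for $v\in V_1\cup V_2$, are uniform on $\{1,\dots,q\}$, and the third-factor effects are uniform on $D$. The responses are $y_e=x^\circ_u-x^\circ_v+a_e^\circ+\sigma\xi_e$, where $x^\circ$ and $a^\circ$ are the true effects and the $\xi_e$ are standard normal. The constant $\sigma$ is chosen small after $q$ and $Q$.

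Order the observations by label, breaking ties at random. Each $\mu_b$ is then the posterior $\mu_{[n]}$ given the first $n$ observations, for some $0\le n\le N$. Let $\varphi$ be the $N(0,\sigma^2)$ density, and define
\[
\bar\varphi(z)=\sum_{j\in\mathbb Z}\varphi(z-j),\qquad k(z)=\sum_{j\in D}\varphi(z-j)/\bar\varphi(z)\in(0,1].
\]
Since $\bar\varphi$ has period one, the marginal posterior of $x$ is
\[
\mu_{[n]}(x)=W_n(x)/Z_n,\qquad W_n(x)=\prod_{e\le n}k(y_e-x_u+x_v),\qquad Z_n=\sum_xW_n(x).
\]
The bounds below hold for all $n\le N$ simultaneously, with probability tending to one.

\emph{The normalising constant.} For $\sigma\le1$ we have $0\le-\log k(a_e^\circ+\sigma\xi_e)\le\xi_e^2/2+O(1)$, and this variable tends to zero as $\sigma\to0$. Its mean therefore tends to zero, and for small $\sigma$ the law of large numbers gives $Z_n\ge W_N(x^\circ)\ge2^{-0.02n_0}$.

For a second bound, let $\varrho$ be the probability mass function on $\mathbb Z$ that equals $0.999/(Q+2q)$ on $\{-q,\dots,Q+q-1\}$ and decreases geometrically on both sides. Given the design, the first $n$ responses have density $q^{-p}Z_n\prod_{e\le n}\{\bar\varphi(y_e)/|D|\}$. The product $\prod_{e\le n}\bar\varphi(y_e)\varrho(\lfloor y_e\rfloor)$ is also a probability density. Markov's inequality for their ratio, with a union bound over $n$, gives
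\[
Z_n\ge N^{-2}\,2^{n_0-n}\prod_{e\le n}2|D|\varrho(\lfloor y_e\rfloor).
\]
The factors in the product are at most one. Given the design and $x^\circ$, their negative logarithms to base two are independent and have bounded variances. Their means are below $0.003$ if $Q/q$ is large and $\sigma$ is small. Hence $Z_n\ge2^{n_0-n-0.02n_0}$. Taking a weighted geometric mean of the two bounds,
\begin{align}\label{eq:Z}
Z_n\ge2^{2(n_0-n)/3-0.02n_0}.
\end{align}

\emph{A bottleneck.} Let $\ov(x)$ be the fraction of pairs $(u,v)\in V_1\times V_2$ with $x_u-x_u^\circ=x_v-x_v^\circ$. One update changes it by at most $1/I$. Put $\mathcal W=\{1/4\le\ov\le1/4+1/I\}$.

Call a value frequent if $x-x^\circ$ takes it on at least a fraction $1/200$ of $V_1$. There are at most $200$ frequent values, and the others contribute at most $1/200$ to $\ov(x)$. If $\ov(x)\ge1/4$, the fractions of $V_1$ and $V_2$ that carry frequent values therefore have product at least $0.245$, and average at least $0.494$. For large $q$ and $p$ it follows that
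\[
|\{x:\ov(x)\ge1/4\}|\le(2q)^{200}\,201^p\,q^{0.506p}\le2^{0.51n_0}.
\]
In particular $\mu_0(\ov\ge1/4)\to0$.

Fix $x^\circ$, and fix $x$ with $\ov(x)\le1/4+1/I$. For a uniform pair $uv$, the mean of $k(y_e-x_u+x_v)$ is at most $\ov(x)+\{1-\ov(x)\}(1/2+\epsilon)$, where $\epsilon\to0$ as $\sigma\to0$ by the difference property of $D$. Since $5/8<2^{-2/3}$, this is below $2^{-2/3}$ for small $\sigma$ and large $I$. For large $q$ we have $(3\sqrt\Delta)^p\le2^{0.01n_0}$. By \eqref{eq:cond} and Markov's inequality,
\[
\sum_{x\in\mathcal W}W_n(x)\le2^{0.53n_0-2n/3},\qquad\sum_{x:\,\ov(x)<1/4}W_N(x)\le2^{-0.98n_0}.
\]
The first bound and \eqref{eq:Z} give $\mu_b(\mathcal W)\le2^{-0.1n_0}$ for every $b$. The second bound and $Z_N\ge2^{-0.02n_0}$ give $\mu_B(\ov<1/4)\to0$.

\emph{The sampler.} Over the finite space of all three factors, the log-likelihood of observation $e$ has oscillation $O(1+|\xi_e|)$. Every batch has at most $2N/B_0$ observations. By the Cauchy--Schwarz inequality, the total oscillation of a batch is $O(NB_0^{-1/2})$. For large $B_0$ we thus have $d\mu_{b-1}/d\mu_b\le2^{0.05n_0}$ for every $b$.

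Updates for $\mu_b$ preserve this bound on the density, and a stage has at most $2Nm$ updates. The algorithm therefore enters $\mathcal W$ during stage $b$ with probability at most
\[
\tv{\nu_{b-1}-\mu_{b-1}}+2Nm\,2^{-0.05n_0}.
\]
On the other hand, it starts in $\{\ov<1/4\}$ and ends outside that set with probability at least $1-\tv{\nu_B-\mu_B}-o(1)$, and to do so it must enter $\mathcal W$. Summing over $b\le B\le N$ and taking $c$ small gives $\sum_{b=1}^B\tv{\nu_b-\mu_b}\ge1-o(1)$ with probability tending to one.
\end{proof}

\subsection*{Cost per sweep}

If the priors have a bounded number of atoms, a sweep takes $O(N)$ operations. For general priors, rejection sampling suffices. By concavity, $\ell(y,\cdot)$ has the computable Lipschitz constant $\max_{\eta=\pm1}|\ell'(y,\eta)|\le\lambda(y)$. Let $l_v$ be the sum of these constants over the observations on level $v$, and let $F_v(t)$ be their log-likelihood when $x_v=t$.

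Propose $t\sim\pi_v$ and accept with probability $\exp\{F_v(t)-F_v(0)-l_v/2\}$, which lies between $\exp(-l_v)$ and one. This gives an exact draw from the full conditional. Each trial costs $O(n_v)$ operations, and the expected number of trials is at most $\E\exp(l_v)\le\Lambda^{\Delta/8}$. Since $\Delta\le\Gamma$, the expected cost of all $Bm$ sweeps, with $m=\lceil\exp(C\Gamma)\rceil$, is $N\exp\{O(\Gamma)\}$.

\end{document}
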